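# The exponential cost of interior backtracking in affine scaling cubic regularization for optimization subject to bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the method that minimizes a Coleman–Li scaled cubic model exactly and then shortens the step to stay strictly feasible, with the regularization parameter bounded below by a fixed positive constant. For each small $\varepsilon$ we construct a strongly convex function of four variables, with a nondegenerate minimizer and uniformly bounded derivatives on its level set, on which the method needs $\exp(\Omega(\varepsilon^{-3/2}))$ iterations to reduce the scaled gradient to $\varepsilon$. This holds for all such regularization parameters and all step sizes in $(0,1]$, even if they are chosen in hindsight, with exact derivatives or sufficiently accurate interpolation models. Conversely, in fixed dimension, with exact derivatives and positive semidefinite scaled Hessians, suitable parameters give $\exp(O(\varepsilon^{-3/2}))$ iterations under standard smoothness bounds.

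*2020 Mathematics Subject Classification.* 65K05, 90C30, 90C60.

*Keywords.* Cubic regularization, Affine scaling, Interior backtracking, Worst-case complexity.

## 1. Introduction

This paper concerns the cost of solving

$$\min f(x)\quad\text{s.t.}\quad x\in\Omega=\{x\in\mathbb R^n: l\le x\le u\},\tag{1}$$

where $f$ is smooth, $l<u$, and some bounds may be infinite.

Without constraints, cubic regularization finds an $\varepsilon$-critical point in $O(\varepsilon^{-3/2})$ iterations, as shown by Nesterov and Polyak [12] and Cartis et al. [3]. The exponent is sharp [2]. With bounds, the same exponent is attained, for various criticality measures, by constrained cubic models [4], barrier methods [13] and projected Newton methods [16].

Huang and Zhu [10] instead scaled the cubic model as in Coleman and Li [6], left the bounds out of the subproblem, and recovered strict feasibility by backtracking. He, Wang and Zhu [7] added a filter. They established global and local superlinear convergence of their derivative-free algorithm DFFARC, but gave no iteration bound. Recently, Pei et al. [14] obtained an $O(\varepsilon^{-3/2})$ bound for a related backtracking method, assuming that the iterates stay in a compact subset of $\operatorname{int}(\Omega)$.

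Steps that meet the boundary are a known source of difficulty. A Newton direction may point out of the box while the negative gradient points in [1], and Coleman and Li [5] used reflected search paths. Heinkenschloss et al. [8] exhibited poor local behaviour of the Coleman–Li iteration at a degenerate solution and replaced truncation by projection. Wächter and Biegler [15] showed that truncated interior-point steps can fail in the presence of nonlinear equality constraints. Hinder and Ye [9] observed that exponentially small slacks lead to exponential bounds for barrier methods with a constant step size, and that adaptive steps avoid this.

We show that for the iteration of [7, 10], with a fixed lower bound on the regularization parameter, no adaptation avoids an exponential cost. Let $\Gamma$ be a sufficiently large bound on the initial optimality gap.

- Theorem 3.5 gives a strongly convex problem in $\mathbb R^4$ on which **every** run with exact subproblem solutions and sufficiently accurate models needs $\exp(\Omega(\Gamma\varepsilon^{-3/2}))$ iterations. The bounded variables start at the centre of their box. For $\varepsilon=1$ the condition number is at most $3$, and the cost is still exponential in $\Gamma$.
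- Theorem 4.3 gives a matching upper bound in fixed dimension, for exact derivatives and under the semidefiniteness condition used in [7].

We know of no earlier superpolynomial lower bound for this iteration.

Section 2 describes the algorithm and the assumptions. The lower bound is proved in Section 3 and its sharpness in Section 4. All norms are Euclidean, superscripts index iterates, and subscripts index components.

## 2. Description of the algorithm

### 2.1. Affine scaling

Let $g$ and $H$ be the gradient and Hessian at $x$ of $f$, or of a model of $f$. Put $v_i^+(x)=x_i-l_i$ and $v_i^-(x)=u_i-x_i$, replacing either by $1$ if its bound is infinite. Let $s_i=+1$ if $g_i\ge0$ and $s_i=-1$ otherwise, and set $v_i=v_i^{s_i}(x)$. Let $c_i=|g_i|$ if the bound selected by $s_i$ is finite, and $c_i=0$ otherwise. With $V=\operatorname{diag}(v_i)$ and $C=\operatorname{diag}(c_i)$, the scaled quantities of [6, 7] are

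$$h=V^{1/2}g,\qquad \hat H=V^{1/2}HV^{1/2}+C,\qquad \hat d=V^{-1/2}d .$$

### 2.2. The cubic model

The subproblem of [7] is to minimize

$$\varphi(d)=h^T\hat d+\tfrac12\hat d^T\hat H\hat d+\tfrac{\sigma}{3}\|\hat d\|^3.\tag{2}$$

By [3, Part I, Theorem 3.1], $d$ is a global minimizer if and only if $(\hat H+\lambda I)\hat d=-h$, where $\lambda=\sigma\|\hat d\|$ and $\hat H+\lambda I\succeq0$. In the original variables the linear system reads

$$(VH+C+\lambda I)\,d=-Vg.\tag{3}$$

### 2.3. Algorithm (IB)

The following interior backtracking scheme leaves the parameter rules unspecified.

**Initialization step.** Take $x^0\in\operatorname{int}(\Omega)$ and a model accuracy $\eta\ge0$. Set $k=0$.

**Step 1.** Choose $g$ and a symmetric $H$ with $\|g-\nabla f(x^k)\|\le\eta$ and $\|H-\nabla^2f(x^k)\|\le\eta$.

**Step 2.** Choose any $\sigma_k\ge1$ and a global minimizer $d^k$ of (2).

**Step 3.** Choose any $\alpha_k\in(0,1]$ with $x^{k+1}=x^k+\alpha_kd^k\in\operatorname{int}(\Omega)$. Increase $k$ and go to Step 1.

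**Remark 2.1.** A bound $\sigma_k\ge\sigma_{\min}>0$ is postulated in [7, Assumption 3.6], although the update printed there does not enforce it. We enforce it, and normalize $\sigma_{\min}=1$ by dividing $f$ by $\sigma_{\min}$.

With this safeguard and exact subproblem solutions, the iterates of DFFARC form a run of IB, whatever its filter accepts. Its interpolation radius never increases, so the error bounds [7, (11)–(12)] give $\eta=\max\{\kappa_{eg}\Delta_0^2,\kappa_{eh}\Delta_0\}$, where $\Delta_0$ is the initial radius. The case $\eta=0$ is that of Taylor models, which satisfy those error bounds for every radius.

The following are quantitative counterparts of [7, Assumptions 2.1 and 3.1–3.4]. Let $K,\Gamma\ge1$ and $\mathcal L=\{x\in\Omega:f(x)\le f(x^0)\}$. In both assumptions the scaling is formed from exact derivatives.

**Assumption 2.1.** *The function $f$ is $C^2$ near $\Omega$, the set $\mathcal L$ is compact, and $f(x^0)-\min_\Omega f\le\Gamma$. On $\mathcal L$, the quantities $\|\nabla f\|$, $\|\nabla^2f\|$ and $v_i$ are at most $K$, and $\nabla^2f$ is $K$-Lipschitz. The point $x^0$ is at distance at least $1/K$ from each finite bound.*

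**Assumption 2.2.** *$\hat H\succeq0$ on $\mathcal L\cap\operatorname{int}(\Omega)$.*

## 3. Lower complexity bound

The example has three bounded variables and one free variable $y$. A long gentle slope in $y$ first drives the bounded variables exponentially close to zero. Three tiny oscillations with different phases then ensure that one of them always obstructs the step. The oscillations sum to zero, so they cannot be used to move away from the boundary.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and let $\psi(t)=\int_0^t\chi$. For $0<\varepsilon\le1$ and $B\ge B_0$, put

$$Y=B/\varepsilon,\qquad T=B\varepsilon^{-3/2},\qquad A=e^{-T/200},\qquad\omega=A^{-1/4}.$$

Here $B_0$ is a sufficiently large absolute constant. In this section the constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $B\to\infty$, uniformly in $\varepsilon$. Note that $B$, $1/\varepsilon$ and $Y$ are at most $T$, and that every fixed power of $T$ is $o(\omega)$.

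On $\Omega=[0,1]^3\times\mathbb R$, with $x=(x_1,x_2,x_3,y)$, define

$$f(x)=\frac1Y\sum_{i=1}^3x_i^2+\sum_{i=1}^3p_i(y)\,x_i+\frac{\varepsilon}{Y}(y-3Y)^2,\tag{4}$$

where

$$p_i(y)=\frac{\sqrt\varepsilon}{2}\Big[\psi\Big(-\frac yY\Big)+\psi\Big(\frac yY-1\Big)\Big]+A(1-y)+A\,\chi(y-3)\sin\Big(\omega y+\frac{2\pi i}3\Big).$$

The starting point is $x^0=(\frac12,\frac12,\frac12,-3Y)$.

**Lemma 3.1.** *On $\Omega$ we have $(\varepsilon/Y)I\preceq\nabla^2f\preceq(3/Y)I$. The unique minimizer is $x^*=(0,0,0,3Y)$; it is nondegenerate and $f(x^*)=0$. Assumptions 2.1–2.2 hold with $K=30$ and $\Gamma=37B$. Moreover, if $-3Y\le y\le20$, then*

$$|\partial_if|\le(\tfrac32+o(1))\sqrt\varepsilon\quad(i\le3),\qquad(6-o(1))\varepsilon\le-\partial_yf\le(12+o(1))\varepsilon,\qquad f\ge8B.\tag{5}$$

*Proof.* The two $\psi$ terms have disjoint supports, and $0\le\psi'\le1$. Hence

$$|p_i'|\le(\tfrac12+o(1))\frac{\sqrt\varepsilon}Y=o(\varepsilon),\qquad |p_i''|=O\Big(\frac{\sqrt\varepsilon}{Y^2}+A\omega^2\Big)=o\Big(\frac\varepsilon Y\Big),\qquad|p_i'''|=o(1).\tag{6}$$

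Let $M=Y^{-1}\operatorname{diag}(1,1,1,\varepsilon)$. By (6),

$$\|M^{-1/2}\,\nabla^2f\,M^{-1/2}-2I\|\le\tfrac{\sqrt3}{2}+o(1)<1.$$

Thus $M\preceq\nabla^2f\preceq3M$, which also gives Assumption 2.2. All third derivatives are $o(1)$ on $\Omega$.

For $t\ge0$ we have $t-1\le\psi(t)\le t$. So at $x^*$ we have $\partial_yf=0$ and $\partial_if\ge(\frac12-o(1))\sqrt\varepsilon>0$, which proves the claims about $x^*$.

Next, $f(x^0)=36B+O(1)\le37B$. Strong convexity gives $f\ge\frac{\varepsilon}{2Y}(y-3Y)^2$, so $|y-3Y|\le9Y$ on $\mathcal L$. There $|\partial_if|\le7$ and $|\partial_yf|\le19$. Since also $v_i\le1$, Assumption 2.1 holds.

Finally, (5) follows from (4), (6) and the bounds $-20A\le p_i\le(\frac32+o(1))\sqrt\varepsilon$ on $[-3Y,20]$. □

Now fix any run of IB with $\eta\le A^2$. We consider its iterates only until $y$ first exceeds $20$. We drop the iteration index and write $\delta=\alpha d_y$ for the change in $y$. The next lemma shows in particular that $y$ increases.

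**Lemma 3.2.** *If $-3Y\le y\le20$, then*

$$\lambda\ge\sqrt\varepsilon,\qquad4\varepsilon\le\lambda d_y\le13\varepsilon,\qquad0<\delta\le d_y\le13.\tag{7}$$

*Moreover, for $i\le3$,*

$$a_id_i=-g_i-p_i'(y)\,d_y+O(A^2),\qquad\text{where }a_i=\frac{|g_i|+\lambda}{v_i}+\frac2Y\ge\lambda.\tag{8}$$

*Proof.* From Step 2 we use only (3) and the inequality

$$\lambda\ge\min\{\|\hat d\|,\sqrt\varepsilon\}.\tag{9}$$

Since $\eta=o(\varepsilon/Y)$, the model Hessian is positive definite. Hence $\lambda\|\hat d\|\le\|h\|\le13\sqrt\varepsilon$ by (5), and (9) gives $\|d\|\le\|\hat d\|\le13$. Dividing row $i$ of (3) by $v_i$ now gives (8).

By (5) and (6), the last row of (3) gives

$$5\varepsilon\le(\lambda+\partial_{yy}f)\,d_y\le13\varepsilon,\qquad\text{where }0<\partial_{yy}f=o(\sqrt\varepsilon).$$

If $\lambda<\sqrt\varepsilon$, then (9) yields $d_y\le\|\hat d\|\le\lambda<\sqrt\varepsilon$, contradicting the first inequality. So $\lambda\ge\sqrt\varepsilon$, and (7) follows. □

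**Lemma 3.3.** *The first iterate with $y>0$, if there is one, has $x_i\le A$ for $i\le3$.*

*Proof.* For $y\le0$ we have $g_i\ge A-A^2>0$, so $v_i=x_i$.

Suppose that $y\le-2Y$. Then $\frac12\sqrt\varepsilon\le g_i\le2\sqrt\varepsilon$. The right-hand side of (8) is at most $-\sqrt\varepsilon/3$, and $a_i\le4\lambda/x_i$. By (7), $\alpha/\lambda\ge\delta/(13\varepsilon)$, so

$$\alpha d_i\le-\frac{x_i\,\delta}{156\sqrt\varepsilon}.$$

The values of $\delta$ in these iterations sum to at least $Y$. Together these iterations therefore multiply $x_i$ by at most $e^{-T/156}$.

Suppose that $-2Y<y\le0$. The right-hand side of (8) is at most $\sqrt\varepsilon\,d_y/Y$, and $a_i\ge\sqrt\varepsilon/x_i$. Hence $\alpha d_i\le x_i\delta/Y$. These values of $\delta$ sum to at most $2Y+13$, so these iterations multiply $x_i$ by at most $e^3$.

Finally, $e^{3-T/156}\le A$. □

**Lemma 3.4.** *Every iteration with $4\le y\le20$ has $\delta\le220\,\omega^{-1/2}$.*

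*Proof.* Let $S=x_1+x_2+x_3$. We first show by induction that the iterates with $0<y\le20$ satisfy

$$S\le3A+30Ay/\varepsilon\le603A/\varepsilon.\tag{10}$$

Lemma 3.3 starts the induction. Since $\alpha/\lambda\le\delta/(4\varepsilon)$, it suffices to prove that (10) implies $\lambda\sum_{i\le3}d_i\le120A$. Both $\psi$ terms vanish in this range.

If $0<y\le2$, then $g_i\ge-A-A^2$ and $p_i'=-A$. So (8) gives $\lambda d_i\le15A$ for each $i$.

If $2<y\le20$, then $-20A\le p_i\le-A$, while $2x_i/Y=O(A/B)$ by (10). Thus $-21A\le g_i<0$ and $v_i=1-x_i$. Put $a=\lambda+2/Y\le2\lambda$. Then

$$a_i-a=\frac{|g_i|+\lambda x_i}{1-x_i}=O(\lambda A/\varepsilon),$$

and (8) gives $\lambda|d_i|=O(A\omega)$. Therefore $(a_i-a)d_i=O(A^2\omega/\varepsilon)=o(A)$, and

$$a\,d_i=-p_i'(y)\,d_y+\xi_i,\qquad|\xi_i|\le22A.\tag{11}$$

The three sines sum to zero identically, so $\sum_i p_i'=-3A$. Summing (11) gives $a\sum_i d_i\le39A+66A$. Since $a\ge\lambda$, this proves (10).

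Now let $4\le y\le20$. For some $i$ we have $\cos(\omega y+2\pi i/3)\ge\frac12$, and hence $p_i'\ge A\omega/3$. Feasibility requires $-\alpha d_i<x_i$. Multiplying (11) by $\alpha$ and using (10), we obtain

$$\tfrac13A\omega\delta\le22A+ax_i\le22A+1206A\,\lambda/\varepsilon .$$

By (7), $\lambda/\varepsilon\le13/\delta$ and $\delta\le13$. Thus $\omega\delta^2\le3\cdot13\cdot1228<220^2$. □

**Theorem 3.5.** *Let $0<\varepsilon\le1$ and $B\ge B_0$. Every run of IB on (4) from $x^0$ with $\eta\le\exp(-B\varepsilon^{-3/2}/100)$ satisfies*

$$\|h(x^k)\|\ge5\varepsilon\qquad\text{and}\qquad f(x^k)-f(x^*)\ge\tfrac15\big(f(x^0)-f(x^*)\big)$$

*for all $k\le\exp(B\varepsilon^{-3/2}/2000)$. Here $h$ may be formed from either the true gradient or the model gradient.*

*Proof.* By (7), the first iterate with $y\ge4$, if there is one, has $y<17$. By Lemma 3.4, $y^k\le20$ for all $k\le\sqrt\omega/100$. Also $\sqrt\omega/100=e^{T/1600}/100\ge e^{T/2000}$.

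The variable $y$ is free, so the last component of $h$ is unscaled. Both conclusions follow from (5) and $f(x^0)\le37B$. □

**Remark 3.6.** The problem itself is easy. For $\varepsilon=1$ its condition number is at most $3$, and each projected gradient step with step size $Y/3$ multiplies the distance to $x^*$ by at most $2/3$.

The scaling alone is not the obstacle either. Under Assumption 2.1, the step $-Vg/(2K^2)$ is strictly feasible and decreases $f$ by at least $\|h\|^2/(4K^2)$. Repeating it gives $\|h\|\le\varepsilon$ in $O(K^2\Gamma\varepsilon^{-2})$ iterations. A feasible Cauchy step of this kind is the safeguard used in [6], whereas the Cauchy condition [7, (22)–(23)] ignores the bounds.

**Remark 3.7.** Theorem 3.5 holds for all directions (3) whose shifts satisfy (9). These include the directions of the homogeneous model of [14] when its perturbation parameter is at least $\sqrt\varepsilon$, because its shift exceeds that parameter [14, Lemmas 2–3]. For such steps, the interiority assumption of [14] cannot simply be dropped.

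## 4. Sharpness of the lower bound

In this section Assumptions 2.1–2.2 hold, $\eta=0$, and the constants in $O(\cdot)$ depend only on $n$ and $K$. Write

$$\Phi=Vg,\qquad Q=\|h\|^2,\qquad\lambda_{\max}=2K^3,\qquad N=2^n,\qquad t=\rho^{3N+1},$$

where $\rho>0$ is sufficiently small in terms of $n$ and $K$. We call a point *$\rho$-interior* if it lies in $\mathcal L$ at distance at least $\rho$ from each finite bound.

We shall prescribe the shift $\lambda$ and recover $\sigma$ from it. The first lemma describes one short step.

**Lemma 4.1.** *Let $x$ be $\rho$-interior, $\rho\le\lambda\le\lambda_{\max}$ and $\rho^2/2\le Q(x)\le\lambda^4$. Let $d$ solve (3), let $0<\alpha\le t$, and put $\bar x=x+\alpha d$. Then this is a step of IB, $d=O(1)$, the segment $[x,\bar x]$ lies in $\mathcal L$, and $f(\bar x)<f(x)$. Furthermore,*

$$\Phi(\bar x)-\Phi(x)+\lambda(\bar x-x)=-\alpha\Phi(x)+b+O(t^2),\tag{12}$$

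$$Q(\bar x)-Q(x)\le-\alpha Q(x)+\tfrac18\alpha\lambda^4+36K^4\lambda\big(f(x)-f(\bar x)\big)+O(t^2),\tag{13}$$

*where $b_i=\big(v_i^{s_i(\bar x)}(\bar x)-v_i^{s_i(x)}(\bar x)\big)\,g_i(\bar x)$.*

*Proof.* Since $\hat H\succeq0$, we have $0<\|\hat d\|\le\sqrt Q/\lambda\le\lambda$. So $d$ minimizes (2) with $\sigma=\lambda/\|\hat d\|\ge1$. Also $d=O(1)$, so the step is strictly feasible.

Next,

$$-g^Td\ge\max\Big\{\lambda\|\hat d\|^2,\ \frac{Q}{K^2+K+\lambda_{\max}}\Big\}.$$

While the segment remains in $\mathcal L$, the derivative of $f$ along $d$ is $g^Td+O(t)\le\frac12g^Td<0$. The segment therefore cannot leave $\mathcal L$, and

$$f(x)-f(\bar x)\ge\tfrac12\alpha\lambda\|\hat d\|^2.\tag{14}$$

With the signs frozen at $s(x)$, the Jacobian of $\Phi$ is $VH+C$. Updating the signs at $\bar x$ adds $b$. Thus (12) follows from (3).

Any component of $g$ that changes sign is $O(t)$, so updating the signs changes $Q(\bar x)$ by $O(t^2)$. With frozen signs, (3) shows that the derivative of $Q$ along $d$ is

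$$\dot Q=\sum_i\big(2v_ig_i(Hd)_i+c_ig_id_i\big)=-2Q-2\lambda g^Td-\sum_ic_ig_id_i .$$

Using (3) again, together with $c_i\le|g_i|$, we get

$$-c_ig_id_i=\frac{c_i}{c_i+\lambda}\,v_ig_i\big(g_i+(Hd)_i\big)\le v_ig_i^2\Big(1+\frac{\|Hd\|}\lambda\Big).$$

Since $Q\le\lambda^4$, $|g^Td|\le\lambda^2\|\hat d\|$ and $\|Hd\|\le K^{3/2}\|\hat d\|$, it follows that

$$\dot Q\le-Q+3K^2\lambda^3\|\hat d\|\le-Q+\tfrac18\lambda^4+18K^4\lambda^2\|\hat d\|^2.$$

Together with (14), this gives (13). □

The term $b$ comes from the discontinuity of the scaling and can be as large as the step. To make it negligible, we stop each step just after a sign change. We must then bound the number of stops. The argument is a perturbed form of the principle, familiar from piecewise linear continuation [11], that the preimage of a line visits each piece at most once.

**Lemma 4.2.** *Let $x$ be $2\rho$-interior, $\rho\le\lambda\le\lambda_{\max}$ and $\rho^2\le Q(x)\le\lambda^4/2$. Then there is a sequence of at most $N$ steps from $x$, each as in Lemma 4.1 with shift $\lambda$ and $b=O(\rho t)$, whose step sizes sum to $t$.*

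*Proof.* Put $z^0=x$, $t_0=0$ and $\theta_j=\rho^{3j+1}t$, so that $\theta_N=t^2$. At $z^j$, let $d^j$ solve (3), and define

$$\gamma^j(\alpha)=g(z^j)+\alpha H(z^j)d^j .$$

Let $\alpha_j>0$ be the largest $\alpha\le t-t_j$ such that $s_i(z^j)\gamma_i^j(\alpha)\ge-\theta_j$ for all $i$. Set $z^{j+1}=z^j+\alpha_jd^j$ and $t_{j+1}=t_j+\alpha_j$, and stop when $t_{j+1}=t$.

The path has length $O(t)$, and $g$, $H$, $\Phi$ and $Q$ vary by $O(t)$ along it. Hence Lemma 4.1 applies inductively. Since $g(z^{j+1})=\gamma^j(\alpha_j)+O(t^2)$, we have $b^j=O(\theta_j)$ for $j<N$.

Suppose that $t_N<t$. There are only $N$ sign vectors, so $s(z^j)=s(z^k)=:s$ for some $j<k\le N$. Below, $V$, $C$ and $H$ are evaluated at $z^j$. Put

$$\tau=t_k-t_j,\qquad e=z^k-z^j-\tau d^j,\qquad\gamma=\gamma^j(\alpha_j),\qquad q=g(z^k)-\gamma^j(\tau).$$

Then $q=He+O(t^2)$. Equality of the sign vectors gives

$$\Phi(z^k)-\Phi(z^j)=(VH+C)(z^k-z^j)+O(t^2).$$

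Sum (12) over steps $j,\dots,k-1$ and subtract $\tau$ times (3). This yields

$$(VH+C+\lambda I)\,e=b^j+O(\theta_{j+1}).\tag{15}$$

Let $\mathcal I=\{i:s_i\gamma_i<0\}$. Step $j$ was cut short, so $\max_{i\in\mathcal I}|\gamma_i|=\theta_j$. For $i\in\mathcal I$, the affine function $s_i\gamma_i^j(\cdot)$ is decreasing, while $s_ig_i(z^k)\ge0$. Hence $s_iq_i\ge|\gamma_i|$. In particular,

$$\|q\|\ge\theta_j,\tag{16}$$

and $\gamma_i=-\beta_iq_i$ with $0<\beta_i\le1$ for $i\in\mathcal I$. Put $\beta_i=0$ for $i\notin\mathcal I$, and let

$$\tilde V=V+\operatorname{diag}(\beta)\big(V(z^{j+1})-V\big).$$

Its diagonal entries $\tilde v_i$ lie in $[\rho,K]$.

For $i\in\mathcal I$ we have $b_i^j=(v_i(z^{j+1})-v_i)\gamma_i+O(t^2)$. For $i\notin\mathcal I$, either the sign is unchanged or $g_i(z^{j+1})=O(t^2)$, so $b^j_i=O(t^2)$. Thus $b^j=-(\tilde V-V)He+O(t^2)$, and (15) becomes

$$\big(H+\tilde V^{-1}(C+\lambda I)\big)\,e=O(\theta_{j+1}/\rho).\tag{17}$$

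Assumption 2.2 gives $H+V^{-1}C\succeq0$. Moreover, $\tilde v_i=v_i$ outside $\mathcal I$, and $c_i\le|g_i(z^j)|=O(t)$ on $\mathcal I$. So the symmetric matrix in (17) has smallest eigenvalue at least $\lambda/K-O(t/\rho)\ge\rho/(2K)$.

Consequently $e=O(\theta_{j+1}/\rho^2)=O(\rho\theta_j)$, and so $q=O(\rho\theta_j)$. For small $\rho$ this contradicts (16). □

**Theorem 4.3.** *Suppose that Assumptions 2.1–2.2 hold and $0<\varepsilon\le1$. Then some run of IB with $\eta=0$ decreases $f$ monotonically and reaches $\|h\|\le\varepsilon$ within $\exp(\kappa\,\Gamma\varepsilon^{-3/2})$ iterations, where $\kappa$ depends only on $n$ and $K$. Its step sizes satisfy $\sum_k\alpha_k=O(\Gamma\varepsilon^{-3/2})$.*

*Proof.* Now put $T=\Gamma\varepsilon^{-3/2}$ and $\rho=e^{-\kappa_2T}$. The constant $\kappa_2$ is fixed below, and is large enough that $\rho\le\varepsilon$.

Start from $w^0=x^0$ and $\lambda_0=\lambda_{\max}$. Write $Q_r=Q(w^r)$ and $f_r=f(w^r)$. While $Q_r>\varepsilon^2$ and $w^r$ is $2\rho$-interior, apply Lemma 4.2 with shift $\lambda_r$ to reach $w^{r+1}$, and set

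$$\lambda_{r+1}^4=\max\{e^{-t}\lambda_r^4,\ 2Q_{r+1}\}.$$

The lemma applies because $Q\le K^3$ on $\mathcal L$, so that $2\varepsilon^2<2Q_r\le\lambda_r^4\le\lambda_{\max}^4$. Suppose that $R\ge1$ such blocks have been performed.

*The number of blocks.* Summing (13) over a block gives

$$Q_{r+1}\le(1-t)Q_r+\tfrac18t\lambda_r^4+36K^4\lambda_r(f_r-f_{r+1})+O(t^2).$$

Since $2Q_r\le\lambda_r^4$ and $\lambda_r^4\ge\varepsilon^2\ge\rho^2$, it follows that

$$\log\lambda_{r+1}^4-\log\lambda_r^4\le-\tfrac t2+72K^4\varepsilon^{-3/2}(f_r-f_{r+1}).$$

Sum over $r<R$ and use $\lambda_R^4\ge2e^{-t}\varepsilon^2\ge\varepsilon^2$. We obtain

$$Rt\le144K^4T+2\log(\lambda_{\max}^4/\varepsilon^2)\le\kappa_1T,\tag{18}$$

where $\kappa_1$ depends only on $K$, and not on $\rho$.

*The distance to the bounds.* For a finite bound $l_i$, put

$$a_r=w_i^r-l_i,\qquad W_r=\lambda_ra_r+\Phi_i(w^r).$$

Summing (12) over a block gives

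$$\lambda_ra_{r+1}+\Phi_i(w^{r+1})=(1-t)W_r+t\lambda_ra_r+O(\rho t).$$

Since $\lambda_{r+1}\ge(1-t)\lambda_r$ and $a_{r+1}-a_r=O(t)$, we get

$$W_{r+1}\ge(1-t)W_r-O(\rho t).$$

Also $W_0\ge2K^2-K^2\ge1$, and $\Phi_i(w^R)\le Ka_R$ for either sign of $g_i$. By (18),

$$(\lambda_{\max}+K)\,a_R\ge W_R\ge e^{-2\kappa_1T}-O(\rho).$$

If $\kappa_2$ is large enough in terms of $n$ and $K$, this gives $a_R\ge2\rho$. A finite bound $u_i$ is treated in the same way, using $u_i-w_i^r$ and $-\Phi_i$.

Thus $w^R$ is always $2\rho$-interior, and the process can stop only when $Q_R\le\varepsilon^2$. By (18), it stops after at most $N\kappa_1T\rho^{-3N-1}\le e^{\kappa T}$ steps, and the step sizes sum to at most $\kappa_1T$. □

For a given problem, consider the least number of iterations in which some run of IB with $\eta=0$ reaches $\|h\|\le\varepsilon$. Let $\mathcal N(\varepsilon,\Gamma)$ be the supremum of this number over all problems in $\mathbb R^n$ that satisfy Assumptions 2.1–2.2.

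**Corollary 4.4.** *Fix $n\ge4$ and $K\ge30$. Uniformly for $0<\varepsilon\le1$ and $\Gamma\ge37B_0$,*

$$\log\mathcal N(\varepsilon,\Gamma)=\Theta\big(\Gamma\varepsilon^{-3/2}\big).$$

*The same holds if only strongly convex problems with a nondegenerate minimizer are admitted.*

*Proof.* Combine Theorem 4.3 with Theorem 3.5 for $B=\Gamma/37$. If $n>4$, add $Y^{-1}\sum_{i>4}x_i^2$ to (4), with the new variables free and initially zero. By (3) they remain zero, and the assumptions still hold with $K=30$. □

## 5. Conclusions

With exact subproblem solutions and a fixed positive lower bound on the regularization parameter, the convergence theory of [7] cannot be strengthened to a polynomial iteration bound by changing the filter, the backtracking rule or the regularization update. Under Assumptions 2.1–2.2, the usual quantity $\Gamma\varepsilon^{-3/2}$ still bounds the sum of the step sizes in a suitable run. In the worst case, however, it is the order of the *logarithm* of the iteration count. A polynomial bound in this setting requires a different kind of step, such as a feasible Cauchy step.

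Our lower bound does not cover coarse interpolation models, inexact subproblem solutions, or shifts that violate (9). Our upper bound uses Assumption 2.2, and we do not know whether the exponent $3/2$ remains sharp without it.
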